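\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\VRO}{V_{\mathrm{RO}}}
\newcommand{\VRS}{V_{\mathrm{RS}}}
\newcommand{\D}{\mathfrak D}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Reliability and Targets in Sequential Decision-Making:\\
A Nearly Tight Duality Gap for Convex Decisions with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal score supports two ways of acting on a black-box forecast. Robust optimization fixes a reliability level and protects against all errors within a calibrated score budget. Robust satisficing fixes a target and allows an overrun proportional to the score. The two are known to be equivalent for static decisions under a duality condition that inventory costs can violate. We study fully adaptive decisions over $T$ periods without that condition. We assume that uncertainty enters only through period costs that lie in $[0,A]$, are convex in the decisions, and depend on the last $r$ periods. Their dependence on the uncertain parameters is arbitrary. For any $K$ nonnegative additive scores that vanish at the forecast, and at all positive budgets, the two optimal values differ by at most $A\sqrt{rKT}$ times logarithmic factors. A repeated newsvendor problem shows that the order $A\sqrt{rKT}$ is necessary whenever $rK\le T$. The result is a Shapley--Folkman theorem for adaptive robust optimization, and its proof combines necklace splitting with online learning. For normalized scores, one policy attains the same order of accuracy at all budgets of at least $1/T$ simultaneously. In a storage-capacitated inventory model with demand bounded above and away from zero, a base-stock policy that ignores the remaining budgets is nearly optimal among all history-dependent policies over long horizons.
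\end{abstract}

\section{Introduction}

Firms often pass the output of a forecasting model to a separate optimization model. Zhao, Jiang, and Qi (2026) propose to connect the two through a conformal score, which measures the deviation of an outcome from its forecast. The score has two uses. Conformal robust optimization (ConfRO) minimizes the worst cost among outcomes whose score is at most a calibrated radius $\theta$. Conformal robust satisficing (ConfRS) takes a target $\tau$ and seeks the smallest fragility $k$ for which
\[
\text{cost}\le \tau+k\cdot\text{score}\qquad\text{for every outcome}.
\]
Their central result is that the two formulations trace the same frontier. A reliability level can thus be translated into a target, and fragility is the marginal cost of the radius.

That result concerns a single static decision, and it assumes strong duality for the maximization over the uncertain parameter. The sufficient condition given for duality is concavity of the cost in that parameter. Holding and backlog costs, including those in the authors' multiperiod grocery study, are convex in demand. Replenishment is also usually sequential, and the authors list sequential decisions as a direction for future work. \emph{Do reliability levels and targets still describe the same decisions when policies adapt and duality fails?}

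In a sequential problem the answer also affects computation. A score budget couples all periods, so an optimal ConfRO policy generally tracks how much of it remains. Each additional budget adds a state variable. ConfRS has an ordinary Bellman recursion whose state does not grow with the number of budgets. It may, however, give up something of value, because a decision maker who knows that the budget is nearly spent can reduce her protection. We determine the worst-case size of this loss up to logarithmic factors.

Our contributions are the following. Throughout, uncertainty enters only through period costs, which have range $A$, have memory $r$, and are convex in the decisions. The $K$ scores are nonnegative, additive over $T$ periods, and zero at the forecast.

\begin{enumerate}
\item \emph{Approximate equivalence without a duality assumption.}
At every positive radius, the adaptive ConfRO and ConfRS values differ by $O\bigl(A\sqrt{rKT\log(2T)}\,\log(2K)\bigr)$ (Theorem~\ref{thm:main}). We assume no concavity or continuity in the uncertain parameters, no stationarity, and no bound on the scores. The translation between reliability levels and targets holds with the same error.

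\item \emph{A nearly matching lower bound.}
For all $rK\le T$, the gap can be at least $A\sqrt{rKT}/10$ (Theorem~\ref{thm:lower}). If convexity in the decisions is dropped, the gap can be linear in $T$. For finite problems, randomized policies restore the upper bound for expected cost (Proposition~\ref{prop:nonconvex}).

\item \emph{One policy for the whole frontier.}
If period scores are at most one, a single self-tuning average of ConfRS policies is nearly optimal at all radii of at least $1/T$ (Theorem~\ref{thm:all}). For bounded scalar residuals and Lipschitz costs, one policy is within order $T^{2/3}\log^{3/2}T$ of optimal for every uncertainty set that is invariant under permuting periods and shrinking residuals (Corollary~\ref{cor:sym}).

\item \emph{Base-stock policies under budgeted uncertainty.}
For inventory with a storage capacity and demand bounded above and away from zero, a base-stock policy from a one-dimensional recursion meets the guarantee of Theorem~\ref{thm:main} (Corollary~\ref{cor:inv}).
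\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup} sets up the model. Section~\ref{sec:equiv} bounds the gap, Section~\ref{sec:all} treats all reliability levels at once, and Section~\ref{sec:inv} gives the inventory application. Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

Conformal prediction (Vovk et al.\ 2005) was used to size uncertainty sets by Johnstone and Cox (2021). Target-oriented robustness was developed by Brown and Sim (2009) and Long et al.\ (2023). The closest results to ours are the static equivalence theorems of Wang et al.\ (2025), for distributional ambiguity, and Zhao et al.\ (2026), for conformal scores. In dynamic models, Hansen and Sargent (2001) relate constraint and multiplier formulations when the budget limits an \emph{expected} penalty, so that the adversary's problem is convex in a probability law. A conformal budget must hold on each path. Penalized dynamic games are also standard in $H^\infty$ control (Ba\c{s}ar and Bernhard 1995).

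Robust dynamic programming ordinarily requires uncertainty that is uncoupled across periods (Iyengar 2005). Mannor et al.\ (2016) handle budget-type coupling exactly by enlarging the state. Bertsimas and Thiele (2006) study static inventory plans under budgets, and Bienstock and \"Ozbay (2008) compute robust base-stock levels. We compare policies that omit the budget state with the best history-dependent policy.

For a static separable problem with $K$ coupling constraints, the Shapley--Folkman lemma gives a duality gap of order $K$, regardless of the number of terms (Aubin and Ekeland 1976). Our lower bound shows that this conclusion fails when the decision maker can react. Square-root losses are familiar from approachability and online allocation (Blackwell 1956, Agrawal and Devanur 2015, Balseiro et al.\ 2023), and Abernethy and Warmuth (2010) study repeated games against budgeted adversaries. In these models, period costs do not depend on earlier periods. We are not aware of an earlier nearly tight duality-gap bound for dynamic games with memory and pathwise budgets.

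Bao et al.\ (2025) and Zhao et al.\ (2026) select scores by downstream performance. Kurtz and Van Parys (2026) control the regret of a static decision across radii. Section~\ref{sec:all} addresses related questions for adaptive policies.

Our proofs use four known ingredients: online learning with switching costs or memory (Kalai and Vempala 2005, Geulen et al.\ 2010, Anava et al.\ 2015); necklace splitting (Hobby and Rice 1965, Alon and West 1986); the dyadic trees of Knuth and Yao (1976), which we use for a stability estimate in the style of Hyers and Ulam (1952); and the binary prediction strategy of Cover (1965). The new step is to split two uncertainty paths as a necklace and to learn the cuts online.

\section{Problem Setup and the Two Sequential Formulations}\label{sec:setup}

\subsection{Policies, Costs, and Scores}

Fix a context and the forecast $(\hat d_1,\dots,\hat d_T)$ that a predictor produces for it. All objects below may depend on the context. In period $t$, the decision maker chooses $x_t$ from a nonempty set $\X_t$ and then observes $d_t\in\D_t$. Each $\D_t$ is an arbitrary set containing $\hat d_t$, and $\D=\prod_t\D_t$. A \emph{policy} $\pi$ specifies $x_t=\pi_t(d_1,\dots,d_{t-1})$. Its total cost and the total score of a path $d\in\D$ are
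\[
C(\pi,d)=\sum_{t=1}^T a_t(x_{t-r+1},\dots,x_t;\,d_{t-r+1},\dots,d_t),
\qquad
S(d)=\sum_{t=1}^T s_t(d_t).
\]
Indices below one are omitted. The integer $r\ge1$ is the \emph{memory}.

\begin{assumption}\label{ass}
For some $A>0$ and every $t$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $a_t$ takes values in $[0,A]$;
\item $\X_t$ is convex, and $a_t$ is jointly convex in its decision arguments;
\item $s_t$ maps $\D_t$ to $[0,\infty)^K$, and $s_t(\hat d_t)=0$.
\end{enumerate}
\end{assumption}

\begin{example}[Scores]
With residual scales $\hat h_t$, the Budget score has $s_t(d_t)=|d_t-\hat d_t|/\hat h_t$. Squaring these terms gives an axis-aligned ellipsoid. Box bounds can be placed in $\D_t$. Taking $K>1$ allows separate budgets for products, for seasons, or for positive and negative errors. Moving-average errors are covered by letting $d_t$ denote the innovation and enlarging $r$.
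\end{example}

\subsection{Reliability-Based and Target-Oriented Formulations}

For a nonempty set $\U\subseteq\D$, let $V(\U)=\inf_\pi\sup_{d\in\U}C(\pi,d)$. Vector inequalities are componentwise. The adaptive ConfRO value at radius $\theta\in[0,\infty)^K$ is
\[
\VRO(\theta)=V(\U(\theta)),\qquad \U(\theta)=\{d\in\D:S(d)\le\theta\}.
\]

Calibration supplies the radius. Suppose that $n$ held-out context--path pairs and the test pair are exchangeable, that decisions do not affect the paths, and that $\lceil(n+1)\alpha\rceil\le n$. Fix positive weights $\beta_1,\dots,\beta_K$. Let $\eta_\alpha>0$ be at least the $\lceil(n+1)\alpha\rceil$th smallest held-out value of $\max_jS_j/\beta_j$, and put $\theta_\alpha=\eta_\alpha\beta$. The split conformal guarantee is
\begin{equation}\label{eq:cover}
\mathbb P\{D_{\rm test}\in\U(\theta_\alpha)\}\ge\alpha .
\end{equation}
Dependence within a path is unrestricted.

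Call $(\pi,\tau,k)$, with $k\in[0,\infty)^K$, a \emph{satisficing triple} if
\begin{equation}\label{eq:triple}
C(\pi,d)\le\tau+k^\top S(d)\qquad\text{for all }d\in\D .
\end{equation}
For $K=1$, ConfRS at target $\tau$ minimizes $k$ over such triples, and we write $\kappa^*(\tau)$ for its value. A triple certifies the cost $\tau+k^\top\theta$ on $\U(\theta)$. The best certificate of this kind is
\[
\VRS(\theta)=\inf_{k\ge0}\{\tau^*(k)+k^\top\theta\},\qquad
\tau^*(k)=\inf_\pi\sup_{d\in\D}\{C(\pi,d)-k^\top S(d)\}.
\]
For $K=1$ and $\theta>0$, it equals $\inf_\tau\{\tau+\theta\kappa^*(\tau)\}$. The definitions give $0\le\VRO\le\VRS\le AT$.

The function $\tau^*$ is convex, because policies can be averaged. It is the initial value of the recursion
\begin{equation}\label{eq:bellman}
W_t(y)=\inf_{x\in\X_t}\sup_{d\in\D_t}\{a_t(y,x,d)-k^\top s_t(d)+W_{t+1}(y')\},\qquad W_{T+1}=0 .
\end{equation}
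Here $y$ records the previous $r-1$ periods and $y'$ is its update. The corresponding recursion for $\VRO$ also carries the $K$ remaining budgets.

\begin{example}[Failure of Exact Equivalence]
Take one period, no decision, and the shortage cost $(d-\frac12)^+$. Let $d\in[0,1]$, with forecast $0$ and score $d$. Then $\VRO(\frac12)=0$, whereas $\VRS(\frac12)=\frac14$.
\end{example}

\section{Reliability--Target Equivalence over Long Horizons}\label{sec:equiv}

\subsection{The Duality Gap}

Logarithms are natural unless a base is shown. Define
\[
R=A\sqrt{rKT\log(8T)},\qquad \varepsilon=3\bigl(4+\lceil\log_2(K+2)\rceil\bigr)R .
\]

\begin{theorem}[Sequential Duality Gap]\label{thm:main}
Under Assumption~\ref{ass}, for every $\theta\in(0,\infty)^K$,
\[
0\le\VRS(\theta)-\VRO(\theta)<\varepsilon .
\]
\end{theorem}

The bound does not depend on the dimensions of the decisions or the uncertain parameters, on the scale of the scores, or on the radius. For fixed $A$, the gap per period tends to zero whenever $rK=o(T/\log^3T)$.

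Memory is the main obstacle in the proof. A natural approach divides the horizon into blocks of length $\ell$ and lets the adversary randomize independently across blocks. This loses order $T/\ell$ at the boundaries and leaves budget fluctuations of order $\sqrt{T\ell}$, which suggests a rate of $T^{2/3}$.

We instead show directly that $\VRO$ is almost concave. Any two paths can be cut at $K$ places and recombined into two paths whose scores are at most their average. A policy for the average budget can therefore manage two copies of the system with different budgets, provided that it knows the cuts. The cuts depend on the future. There are only $(8T)^K$ cutting patterns, however, so online learning competes with the correct pattern at a cost of order $R$. Joint control of two separate systems has no worst-case advantage, and approximate midpoint concavity follows.

\subsection{Translation between Reliability Levels and Targets}

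\begin{corollary}\label{cor:translate}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every $\theta\in(0,\infty)^K$, there is a satisficing triple with $\tau+k^\top\theta\le\VRO(\theta)+\varepsilon$. The policy of any such triple is $\varepsilon$-optimal for ConfRO at $\theta$, and
\[
\VRO(\theta')\le\VRO(\theta)+k^\top(\theta'-\theta)+\varepsilon\qquad\text{for all }\theta'\ge0 .
\]
\item Let $K=1$, let $(\pi,k)$ solve ConfRS at target $\tau$, and let $g<0$ be a subgradient of $\kappa^*$ at $\tau$. Then $(\pi,\tau,k)$ is a triple as in (i) for $\theta=-1/g$.
\end{enumerate}
\end{corollary}

The matched radius in (ii) is given by the same formula as in the static theorem of Zhao et al.\ (2026, Theorem 2). The inequality in (i) makes fragility an approximate supergradient of the adaptive frontier. By \eqref{eq:cover}, a triple chosen for $\theta_\alpha$ has realized cost at most $\VRO(\theta_\alpha)+\varepsilon$ with probability at least $\alpha$.

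\subsection{Tightness and the Role of Convexity}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $A>0$ and all positive integers with $rK\le T$, there is a repeated newsvendor problem with Budget scores $s_t\le\one$ that satisfies Assumption~\ref{ass} and has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For some $\theta\in(0,\infty)^K$, $\VRS(\theta)-\VRO(\theta)\ge A\sqrt{rKT}/10$.
\item Every policy $\pi$ has $\sup_{d\in\U(\theta)}C(\pi,d)-\VRO(\theta)\ge A\sqrt{rKT}/10-A$ for some $\theta\ge\one/T$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is therefore tight in all four parameters up to logarithmic factors. In particular, the gap can be linear in $T$ once $rK$ is proportional to $T$. Convexity in the decisions is also needed, unless the decision maker may randomize.

\begin{proposition}[Nonconvex Decisions]\label{prop:nonconvex}
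Drop part (ii) of Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every even $T$, there is a problem with binary decisions, $r=K=1$, and $A=2$ for which $\VRS(T/2)-\VRO(T/2)\ge T/4$.
\item Suppose that all $\X_t$ and $\D_t$ are finite. Let both formulations range over randomized policies, with $C(\pi,d)$ denoting the cost averaged over the policy's randomization. Then Theorem~\ref{thm:main} remains true.
\end{enumerate}
\end{proposition}

\begin{remark}[Fading Memory]
If each period cost is uniformly within $\zeta$ of one that satisfies Assumption~\ref{ass}, then each optimal value moves by at most $\zeta T$. The gap is thus below $\varepsilon+2\zeta T$. For a fixed stable linear system with bounded inputs and convex Lipschitz costs, one can take $r=O(\log T)$ and $\zeta=1/T$.
\end{remark}

\section{One Policy for the Whole Frontier}\label{sec:all}

A static plan generally has to favor one reliability level. Take period costs $|x_t-d_t|$ on $[0,1]^2$, with forecast $0$ and score $d_t$. A plan with total quantity $X$ costs $X$ on the zero path and $T-X$ on the all-one path. Since $\VRO(1/T)\le1/T$ and $\VRO(T)\le T/2$, the plan loses at least about $T/4$ at one of these radii. An adaptive policy can avoid a linear loss by learning the fragility during the horizon.

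\begin{theorem}[Simultaneous Near-Optimality]\label{thm:all}
Suppose that Assumption~\ref{ass} holds and that $s_t\le\one$ for all $t$. There is a policy $\pi^\star$ such that
\[
\sup_{d\in\U(\theta)}C(\pi^\star,d)\le\VRO(\theta)+2\varepsilon\qquad\text{for all }\theta\ge\one/T .
\]
It is an exponentially weighted average of $(T^3+1)^K$ satisficing policies, each obtained from \eqref{eq:bellman}.
\end{theorem}

The policy $\pi^\star$ uses no reliability level, target, or calibration sample. Calibration is needed only to report its performance. For each $\alpha$, after raising $\theta_\alpha$ to at least $\one/T$, its cost is at most $\VRO(\theta_\alpha)+2\varepsilon$ with probability at least $\alpha$. By Theorem~\ref{thm:lower}(ii), the error in Theorem~\ref{thm:all} is optimal up to logarithmic factors.

At a slower rate, the choice of score can be avoided too. Let $d_t\in[-1,1]$ be a standardized residual. Call a nonempty set $\U\subseteq[-1,1]^T$ \emph{symmetric and solid} if it is closed under permuting coordinates and under moving any coordinate toward zero. Examples are the sublevel sets of the Box, Budget, Euclidean, and asymmetric Budget scores when all periods carry the same weights.

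\begin{corollary}[All Symmetric Scores]\label{cor:sym}
Let $T\ge2$, $\D_t=[-1,1]$, and $\hat d_t=0$. Suppose that Assumption~\ref{ass}(i)--(ii) holds and that, for each fixed decision sequence, total cost is $L$-Lipschitz in $d$ for the $\ell_1$ norm. There is one policy $\pi^\star$ such that every symmetric and solid $\U$ satisfies
\[
\sup_{d\in\U}C(\pi^\star,d)\le V(\U)+O\bigl((L+A\sqrt r\,\log^{3/2}T)\,T^{2/3}\bigr),
\]
with an absolute implied constant.
\end{corollary}

\section{Application: Multiperiod Inventory Management}\label{sec:inv}

We consider an adaptive version of the inventory problem in Zhao et al.\ (2026, Section 6.2). Inventory starts at $y_1\in[0,\bar y]$. In period $t$, an order $u_t\ge0$ raises it to $x_t=y_t+u_t$. We require $x_t\in[0,\bar y]$, so each order clears the backlog and respects the storage capacity. Demand $d_t\in\D_t\subseteq[\underline d,\bar d]$, with $\underline d>0$, then leaves $y_{t+1}=x_t-d_t$. The period cost is
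\[
cu_t+H(x_t-d_t),\qquad H(y)=\max\{hy,-py\},
\]
where $c,h,p>0$ are the unit ordering, holding, and backlog costs. For a fragility vector $k$, set $W_{T+1}=0$ and
\begin{equation}\label{eq:inv}
\begin{aligned}
G_t(x)&=cx+\sup_{d\in\D_t}\{H(x-d)+W_{t+1}(x-d)-k^\top s_t(d)\},\\
B_t&\in\operatorname*{arg\,min}_{0\le x\le\bar y}G_t(x),\qquad
W_t(y)=G_t(\max\{y,B_t\})-cy .
\end{aligned}
\end{equation}

\begin{corollary}[Base-Stock Policies]\label{cor:inv}
Let the scores satisfy Assumption~\ref{ass}(iii). For every $\theta\in(0,\infty)^K$, there is $k\ge0$ for which the policy $x_t=\max\{y_t,B_t\}$ has worst-case cost at most $\VRO(\theta)+\varepsilon$ on $\U(\theta)$. Here $\VRO$ is the optimum over all feasible history-dependent policies, and $\varepsilon$ is evaluated at $r=2$ and
\[
A=\bigl(c+h+p+h\lceil\bar y/\underline d\rceil\bigr)(\bar y+\bar d).
\]
\end{corollary}

The levels $B_t$ are fixed before the horizon begins. Forecasts may vary arbitrarily over time, and the recursion remains one-dimensional for any number of budgets.

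\section{Concluding Remarks}\label{sec:end}

For bounded costs that are convex in the decisions and have finite memory, pathwise score budgets can be replaced by constant fragilities at a loss of order $A\sqrt{rKT}$, up to logarithmic factors. Over long horizons this gives a reliability--target correspondence without any duality assumption on the uncertain parameters.

The constants make our bound uninformative at short horizons, such as the seven days of the grocery study. We do not know whether the logarithmic factors are necessary, or whether the exponent $2/3$ in Corollary~\ref{cor:sym} can be lowered. The policies of Section~\ref{sec:all} average a number of components that is exponential in $K$, and efficient versions for large $K$ would be useful. Uncertain hard constraints that admit no bounded exact penalty also remain outside our analysis.

\begin{thebibliography}{99}\small
\bibitem{aw} Abernethy J, Warmuth MK (2010) Repeated games against budgeted adversaries. \emph{Advances in Neural Information Processing Systems} 23.
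\bibitem{ad} Agrawal S, Devanur NR (2015) Fast algorithms for online stochastic convex programming. \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem{alw} Alon N, West DB (1986) The Borsuk--Ulam theorem and bisection of necklaces. \emph{Proc.\ Amer.\ Math.\ Soc.} 98(4):623--628.
\bibitem{ahm} Anava O, Hazan E, Mannor S (2015) Online learning for adversaries with memory: Price of past mistakes. \emph{Advances in Neural Information Processing Systems} 28.
\bibitem{ae} Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. \emph{Math.\ Oper.\ Res.} 1(3):225--245.
\bibitem{blm} Balseiro SR, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. \emph{Oper.\ Res.} 71(1):101--119.
\bibitem{bao} Bao Y, Hu Y, Ren H, Zhao P, Zou C (2025) Optimal model selection for conformalized robust optimization. arXiv:2507.04716.
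\bibitem{bb} Ba\c{s}ar T, Bernhard P (1995) \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. (Birkh\"auser).
\bibitem{bt} Bertsimas D, Thiele A (2006) A robust optimization approach to inventory theory. \emph{Oper.\ Res.} 54(1):150--168.
\bibitem{bo} Bienstock D, \"Ozbay N (2008) Computing robust basestock levels. \emph{Discrete Optim.} 5(2):389--414.
\bibitem{bl} Blackwell D (1956) An analog of the minimax theorem for vector payoffs. \emph{Pacific J.\ Math.} 6(1):1--8.
\bibitem{bs} Brown DB, Sim M (2009) Satisficing measures for analysis of risky positions. \emph{Management Sci.} 55(1):71--84.
\bibitem{co} Cover TM (1965) Behavior of sequential predictors of binary sequences. \emph{Trans.\ Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}.
\bibitem{gvw} Geulen S, V\"ocking B, Winkler M (2010) Regret minimization for online buffering problems using the weighted majority algorithm. \emph{Proc.\ Conference on Learning Theory}.
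\bibitem{hs} Hansen LP, Sargent TJ (2001) Robust control and model uncertainty. \emph{Amer.\ Econom.\ Rev.} 91(2):60--66.
\bibitem{hr} Hobby CR, Rice JR (1965) A moment problem in $L_1$ approximation. \emph{Proc.\ Amer.\ Math.\ Soc.} 16(4):665--670.
\bibitem{hu} Hyers DH, Ulam SM (1952) Approximately convex functions. \emph{Proc.\ Amer.\ Math.\ Soc.} 3(5):821--828.
\bibitem{iy} Iyengar GN (2005) Robust dynamic programming. \emph{Math.\ Oper.\ Res.} 30(2):257--280.
\bibitem{jc} Johnstone C, Cox B (2021) Conformal uncertainty sets for robust optimization. \emph{Proc.\ Conformal and Probabilistic Prediction and Applications}.
\bibitem{kv} Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. \emph{J.\ Comput.\ System Sci.} 71(3):291--307.
\bibitem{ky} Knuth DE, Yao AC (1976) The complexity of nonuniform random number generation. \emph{Algorithms and Complexity: New Directions and Recent Results} (Academic Press).
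\bibitem{kvp} Kurtz J, Van Parys BPG (2026) Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948.
\bibitem{lsz} Long DZ, Sim M, Zhou M (2023) Robust satisficing. \emph{Oper.\ Res.} 71(1):61--82.
\bibitem{mmx} Mannor S, Mebel O, Xu H (2016) Robust MDPs with $k$-rectangular uncertainty. \emph{Math.\ Oper.\ Res.} 41(4):1484--1509.
\bibitem{vgs} Vovk V, Gammerman A, Shafer G (2005) \emph{Algorithmic Learning in a Random World} (Springer).
\bibitem{wa} Wang Z, Ran L, Zhou M, He L (2025) On the equivalence and performance of distributionally robust optimization and robust satisficing models. \emph{Manufacturing Service Oper.\ Management}.
\bibitem{zjq} Zhao L, Jiang H, Qi W (2026) Conformal robustness in prediction-driven decision-making. arXiv:2609.23170.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:equiv}}

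We prove Theorem~\ref{thm:main} through four lemmas, all under Assumption~\ref{ass}. The first is the known guarantee for exponential weights with memory, in the deterministic form that we need.

\begin{lemma}[Aggregation]\label{lem:agg}
Given policies $\pi^1,\dots,\pi^N$ with $N\ge2$, there is a policy $\pi$ such that
\[
C(\pi,d)\le\min_iC(\pi^i,d)+2A\sqrt{rT\log N}\qquad\text{for all }d\in\D .
\]
\end{lemma}

\begin{proof}
Let $x_t^i$ and $a_t^i$ be the decision and the period cost of $\pi^i$ on the path $d$. For $\lambda>0$, define the probability vectors
\[
p_t(i)\propto\exp\Bigl(-\lambda\sum_{u<t}a_u^i\Bigr),
\]
and choose $x_t=\sum_ip_t(i)x_t^i$. This rule uses only $d_1,\dots,d_{t-1}$.

Fix $d$. Hoeffding's lemma gives $\log\sum_ip_t(i)e^{-\lambda a_t^i}\le-\lambda\sum_ip_t(i)a_t^i+\lambda^2A^2/8$. The left sides sum over $t$ to $\log\bigl(N^{-1}\sum_ie^{-\lambda C(\pi^i,d)}\bigr)$. Hence
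\[
\sum_t\sum_ip_t(i)a_t^i\le\min_iC(\pi^i,d)+\frac{\log N}{\lambda}+\frac{\lambda A^2T}{8}.
\]

Since $p_{t+1}(i)\ge e^{-\lambda A}p_t(i)$, the total variation distance between $p_t$ and $p_{t+1}$ is at most $\lambda A$. Successive maximal couplings therefore give indices $I_t\sim p_t$ with $\mathbb P(I_{t+1}\ne I_t)\le\lambda A$. The decision sequence of $\pi$ is the mean of $(x_t^{I_t})_t$. The index is constant on the window $t-r+1,\dots,t$ except with probability $(r-1)\lambda A$. By Jensen's inequality, the period-$t$ cost of $\pi$ is at most
\[
\sum_ip_t(i)a_t^i+(r-1)\lambda A^2 .
\]
The total excess is thus at most $(\log N)/\lambda+\lambda A^2rT$. Take $\lambda=A^{-1}\sqrt{(\log N)/(rT)}$.
\end{proof}

The \emph{doubled problem} runs two copies of the system in parallel, on paths $d^1$ and $d^2$, and adds their costs. A \emph{joint policy} may use the past of both paths for either copy. The doubled problem is convex in the decisions, with memory $r$ and cost range $2A$.

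\begin{lemma}[Two Copies]\label{lem:two}
For nonempty $\U_1,\U_2\subseteq\D$, every joint policy has worst-case cost at least $V(\U_1)+V(\U_2)$ on $\U_1\times\U_2$.
\end{lemma}

\begin{proof}
For copy $i$, consider histories $\omega=(x_1,d_1,\dots,x_t,d_t)$ whose realizations form a prefix of a path in $\U_i$. Let $F_T^i(\omega)$ be the total cost of a complete history, and define
\[
F_{t-1}^i(\omega)=\inf_{x_t}\sup_{d_t}F_t^i(\omega,x_t,d_t),
\]
where the supremum is over realizations that preserve the prefix property. Choosing near-minimizers at every history defines a policy, so $V(\U_i)\le F_0^i$.

Fix a joint policy and $\delta>0$. Its two period-$t$ decisions are determined by earlier realizations. We can therefore choose $d_t^i$, separately for each copy, so that $F_t^i\ge F_{t-1}^i-\delta$ along the resulting history. The completed paths lie in $\U_1$ and $\U_2$, and their total cost is at least $F_0^1+F_0^2-2T\delta$. Let $\delta\downarrow0$.
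\end{proof}

The next lemma is the main step. It uses the theorem of Hobby and Rice (1965): for every integrable $f:[0,T]\to\mathbb R^K$, there is a function $\chi:[0,T]\to\{-1,1\}$ that is constant on the intervals between at most $K$ cut points and satisfies $\int\chi f=0$.

\begin{lemma}[Approximate Midpoint Concavity]\label{lem:mid}
If $rK\le T$, then for all $b_1,b_2\in[0,\infty)^K$,
\[
\tfrac12\VRO(b_1)+\tfrac12\VRO(b_2)\le\VRO\bigl(\tfrac12(b_1+b_2)\bigr)+3R .
\]
\end{lemma}

\begin{proof}
Put $b=(b_1+b_2)/2$. Fix $\delta>0$ and a policy $\pi$ whose cost on $\U(b)$ is at most $\VRO(b)+\delta$.

\emph{Step 1: Patterns.}
A \emph{pattern} is a vector $\sigma\in\{-1,0,1\}^T$ with at most $K$ zeros and no two adjacent entries of opposite sign. There are at most $(T+1)^K2^{K+1}\le(8T)^K$ patterns. A pattern turns two paths $d^1,d^2$ into two hybrid paths $e^+,e^-\in\D$:
\[
(e_t^+,e_t^-)=
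\begin{cases}
(d_t^1,d_t^2),&\sigma_t=1,\\
(d_t^2,d_t^1),&\sigma_t=-1,\\
(\hat d_t,\hat d_t),&\sigma_t=0 .
\end{cases}
\]

\emph{Step 2: Some pattern balances the scores.}
Let $d^1\in\U(b_1)$ and $d^2\in\U(b_2)$. Apply the Hobby--Rice theorem to the function equal to $s_t(d_t^1)-s_t(d_t^2)$ on $(t-1,t]$. With $w_t=\int_{t-1}^t\chi\in[-1,1]$, we obtain
\[
\sum_tw_t\bigl(s_t(d_t^1)-s_t(d_t^2)\bigr)=0 .
\]
Set $\sigma_t=0$ if $(t-1,t]$ contains a cut point, and $\sigma_t=w_t$ otherwise. Then $\sigma$ is a pattern. Scores are nonnegative and vanish at the forecast, so
\[
S(e^\pm)\le\sum_t\Bigl[\frac{1\pm w_t}{2}s_t(d_t^1)+\frac{1\mp w_t}{2}s_t(d_t^2)\Bigr]
=\frac{S(d^1)+S(d^2)}{2}\le b .
\]

\emph{Step 3: Each pattern defines a joint policy.}
For a fixed pattern $\sigma$, the past of $(d^1,d^2)$ determines the past of both hybrids. In period $t$, compute $x_t^\pm=\pi_t(e_1^\pm,\dots,e_{t-1}^\pm)$. Give $(x_t^+,x_t^-)$ to copies $(1,2)$ if $\sigma_t\ge0$, and give them $(x_t^-,x_t^+)$ otherwise.

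If the window $t-r+1,\dots,t$ contains no zero of $\sigma$, then $\sigma$ is constant on it. In that case the period costs of the two copies equal, in some order, those of $\pi$ on the two hybrids. At most $rK$ windows contain a zero. The cost of this joint policy is therefore at most
\[
C(\pi,e^+)+C(\pi,e^-)+2ArK .
\]

\emph{Step 4: Aggregation.}
Apply Lemma~\ref{lem:agg} to these joint policies in the doubled problem. The excess cost is at most $4A\sqrt{rTK\log(8T)}=4R$. By Steps 2 and 3, the resulting joint policy costs at most
\[
2\VRO(b)+2\delta+2ArK+4R
\]
at every point of $\U(b_1)\times\U(b_2)$. By Lemma~\ref{lem:two}, this quantity is at least $\VRO(b_1)+\VRO(b_2)$. Finally, $rK\le T$ gives $ArK\le R$. Divide by two and let $\delta\downarrow0$.
\end{proof}

\begin{lemma}[From Midpoints to Mixtures]\label{lem:mix}
Suppose that $rK\le T$. Let $b_1,\dots,b_m\in[0,\infty)^K$, and let $w_1,\dots,w_m\ge0$ be dyadic rationals that sum to one. Then
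\[
\sum_iw_i\VRO(b_i)\le\VRO\Bigl(\sum_iw_ib_i\Bigr)+3R\bigl(\lceil\log_2m\rceil+2\bigr).
\]
\end{lemma}

\begin{proof}
Write each $w_i$ as a finite sum of distinct powers $2^{-j}$, and place one token of each such weight at $b_i$. The weights sum to one. Hence, as long as there is more than one token, the number of lightest tokens is even. Replace two of them by one token of twice the weight at their midpoint, and repeat until one token remains. The barycenter is preserved, so the last token lies at $\sum_iw_ib_i$.

By Lemma~\ref{lem:mid}, each merger lowers the weighted sum of $\VRO$ by at most $3R$ times the merged weight. The mass of an original token of weight $2^{-j}$ takes part in exactly $j$ mergers. There are at most $m$ original tokens of each weight. With $q=\lceil\log_2m\rceil$, the total loss is therefore at most
\[
3R\sum_{\text{tokens}}j2^{-j}\le3R\Bigl(q+m\sum_{j>q}(j-q)2^{-j}\Bigr)=3R(q+m2^{1-q})\le3R(q+2).\qedhere
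\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We already have $0\le\VRO\le\VRS\le AT$. If $rK>T$ or $T\le2$, then $R\ge AT$ and the claim follows. Assume that $rK\le T$ and $T\ge3$. Dividing score $j$ by $\theta_j$ preserves Assumption~\ref{ass} and both values, so we may take $\theta=\one$.

\emph{Step 1: A policy for all paths.}
Partition $[0,\infty)$ into the intervals $[i/T,(i+1)/T)$, for $0\le i<T^2$, and $[T,\infty)$. Their products partition $[0,\infty)^K$ into $N=(T^2+1)^K$ cells. Let $l_c$ be the lower corner of cell $c$.

For a bounded cell, put $b_c=l_c+\one/T$ and $v_c=\VRO(b_c)$, and take a policy whose cost on $\U(b_c)$ is at most $v_c+R/10$. For an unbounded cell, put $v_c=AT$ and take any policy. Aggregate these policies by Lemma~\ref{lem:agg}. Since $\log N\le2K\log(8T)$, the resulting policy costs at most $v_c+(2\sqrt2+0.1)R$ whenever $S(d)$ lies in cell $c$. Such a path has $S(d)\ge l_c$, so for every $k\ge0$,
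\[
\tau^*(k)\le\max_c\{v_c-k^\top l_c\}+(2\sqrt2+0.1)R .
\]

\emph{Step 2: Linear programming duality.}
Let $w$ range over probability vectors on the cells. Since $2\sqrt2+0.1<3$,
\[
\VRS(\one)-3R<\min_{k\ge0}\max_c\{v_c+k^\top(\one-l_c)\}
=\max_w\Bigl\{\sum_cw_cv_c:\ \sum_cw_cl_c\le\one\Bigr\}.
\]
The last program is feasible because one cell has $l_c=0$. Take a basic optimal solution $w$, which has at most $K+1$ positive entries.

\emph{Step 3: Removing the mixture.}
Every unbounded cell has a coordinate of $l_c$ equal to $T$. These cells thus have total weight at most $K/T$, and they contribute at most $AK$ to the objective. For each bounded cell, choose a dyadic rational
\[
w_c'\in[(1-2/T)w_c,\ (1-1/T)w_c].
\]
This lowers the objective by at most $2A$. Place the remaining weight at the origin, where $\VRO\ge0$. We obtain a dyadic mixture of at most $K+2$ points, whose barycenter satisfies
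\[
\sum_{c\text{ bounded}}w_c'b_c\le(1-1/T)(1+1/T)\one\le\one .
\]
Lemma~\ref{lem:mix} and the monotonicity of $\VRO$ give
\[
\sum_cw_cv_c\le\VRO(\one)+AK+2A+3R\bigl(\lceil\log_2(K+2)\rceil+2\bigr).
\]
Since $AK+2A\le3R$, Step 2 yields $\VRS(\one)<\VRO(\one)+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:translate}]
The value $\VRS(\theta)$ is the infimum of $\tau+k^\top\theta$ over satisficing triples. The strict inequality in Theorem~\ref{thm:main} therefore gives the required triple. By \eqref{eq:triple}, its policy costs at most $\tau+k^\top\theta'$ on $\U(\theta')$ for every $\theta'\ge0$. This proves (i).

For (ii), multiply the subgradient inequality $\kappa^*(\tau')\ge k+g(\tau'-\tau)$ by $\theta=-1/g$. It becomes $\tau'+\theta\kappa^*(\tau')\ge\tau+\theta k$ for all $\tau'$. Thus $\tau+\theta k=\VRS(\theta)$, and Theorem~\ref{thm:main} applies.
\end{proof}

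\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor T/(rK)\rfloor\ge T/(2rK)$. Use $K$ phases of $n$ rounds, with $r$ periods in each round. In the first period of a round, the order $x$ and the demand $d$ lie in $[0,1]$, and the forecast is $0$. Each of the $r$ periods in the round costs $A|x-d|$. All other decision and demand sets are $\{0\}$, and leftover periods cost nothing. Score $j$ is the total demand in phase $j$. Assumption~\ref{ass} holds.

\emph{An upper bound on $\VRO$.}
Let $N_i\sim\mathrm{Binomial}(i,\frac12)$. For real $b$, define $\Phi_i(b)=i/2-\E(N_i-b)^+$. This function is concave, nondecreasing, and $1$-Lipschitz in $b$, and
\[
\Phi_i(b)=\tfrac12\bigl[1+\Phi_{i-1}(b)+\Phi_{i-1}(b-1)\bigr].
\]
When $i$ rounds and budget $b$ remain in a phase, order
\[
x=\tfrac12\bigl[1+\Phi_{i-1}(b-1)-\Phi_{i-1}(b)\bigr]\in[0,\tfrac12].
\]
The function $d\mapsto|x-d|+\Phi_{i-1}(b-d)$ is nonincreasing on $[0,x]$ and nondecreasing on $[x,1]$. It equals $\Phi_i(b)$ at $d=0$ and $d=1$, so it never exceeds $\Phi_i(b)$. Also $\Phi_0(b)=0$ for $b\ge0$. Summing over rounds and phases gives
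\begin{equation}\label{eq:phi}
\VRO(\theta)\le Ar\sum_{j=1}^K\Phi_n(\theta_j).
\end{equation}
For $Y=2N_n-n$, H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{n/3}$. Hence
\begin{equation}\label{eq:deficit}
ArK\bigl[n/2-\Phi_n(n/2)\bigr]=\frac{ArK}{4}\E|Y|\ge A\sqrt{rKT/96}\ge\frac{A\sqrt{rKT}}{10}.
\end{equation}

\emph{Fair-coin demands.}
Let the round demands be independent and uniform on $\{0,1\}$. Every policy then has $\E C(\pi,d)=ArKn/2$, and $\E S(d)=(n/2)\one$. Taking expectations in \eqref{eq:triple} shows that $\VRS((n/2)\one)\ge ArKn/2$. Together with \eqref{eq:phi} and \eqref{eq:deficit}, this proves (i).

For (ii), the concavity and Lipschitz continuity of $\Phi_n$ give
\[
\E\,\VRO(S(d)+\one/T)\le ArK\,\Phi_n(n/2+1/T)\le ArK\,\Phi_n(n/2)+A .
\]
Thus, for every policy, some path has $C(\pi,d)-\VRO(S(d)+\one/T)\ge A\sqrt{rKT}/10-A$. Take $\theta=S(d)+\one/T$.
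\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
(i) Let $T=2n$ and $d_t\in[0,1]$, with forecast $0$, score $d_t$, and radius $n$. Let $x_t\in\{0,1\}$. Each of the first $n$ periods costs $d_t$. Each of the last $n$ costs $1$ if $x_t=1$ and $2d_t$ if $x_t=0$.

Let $b$ be the budget remaining after period $n$. Choose $x_t=1$ throughout the second half if $b\ge n/2$, and $x_t=0$ otherwise. The total cost is at most $n-b+\min\{n,2b\}\le3n/2$.

Against a deterministic policy, $d_t$ can be chosen with knowledge of $x_t$. Therefore, for every $k\ge0$,
\[
\tau^*(k)+kn\ge n\bigl[(1-k)^++\min\{1,(2-k)^+\}+k\bigr]\ge2n .
\]
The gap is at least $n/2=T/4$.

(ii) We check that Lemmas~\ref{lem:agg} and~\ref{lem:two} hold for randomized policies. In Lemma~\ref{lem:agg}, first draw a deterministic policy from each $\pi^i$. Then generate the indices $I_t$ online by the stated couplings and play $x_t^{I_t}$. The same estimate bounds the expected cost, without Jensen's inequality. Averaging over the initial draws and using $\E\min\le\min\E$ gives the lemma.

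In Lemma~\ref{lem:two}, the minimax theorem for finite games gives a law $\mu_i$ on $\U_i$ under which every policy has expected cost at least $V(\U_i)$. Under $\mu_1\otimes\mu_2$, the path of the other copy is only independent randomization. Every joint policy thus has expected cost at least $V(\U_1)+V(\U_2)$.

The cost comparison in Step 3 of Lemma~\ref{lem:mid} holds for each draw from $\pi$. The balancing pattern depends only on the two paths, so the comparison can be averaged over that draw. The remaining arguments are unchanged.
\end{proof}

\subsection{Proofs for Section~\ref{sec:all}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\mathcal G=(A/T)\{0,1,\dots,T^3\}^K$. For each $k\in\mathcal G$, near-minimizers in \eqref{eq:bellman} give a policy with $C(\pi^k,d)\le\tau^*(k)+A+k^\top S(d)$ on $\D$. Let $\pi^\star$ aggregate these policies as in Lemma~\ref{lem:agg}. Its excess cost is at most $2A\sqrt{rTK\log(T^3+1)}\le4R$.

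If $rK>T$, then $\varepsilon\ge AT$ and there is nothing to prove. Assume that $rK\le T$, and fix $\theta\ge\one/T$. Since $S\le T\one$, we may also assume that $\theta\le T\one$.

The forecast path gives $\tau^*(k)\ge0$, while $\tau^*(0)\le AT$. The infimum defining $\VRS(\theta)$ can therefore be restricted to $k^\top\theta\le AT$, which implies $k\le AT^2\one$. Rounding such a $k$ up to $\mathcal G$ does not increase $\tau^*(k)$, and it increases $k^\top\theta$ by at most $AK$. Hence every $d\in\U(\theta)$ satisfies
\[
C(\pi^\star,d)\le\VRS(\theta)+AK+A+4R\le\VRO(\theta)+\varepsilon+6R\le\VRO(\theta)+2\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $m=\lceil T^{1/3}\rceil$. Use as scores the $K=2m$ indicators of $d_t>j/m$ and of $-d_t>j/m$, for $j=0,\dots,m-1$. Let $\pi^\star$ be the policy of Theorem~\ref{thm:all} for these scores. It does not depend on $\U$.

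Fix a symmetric and solid $\U$ and a path $d\in\U$. Put $\theta=S(d)+\frac12\one$. Scores are integers, so every $d'\in\U(\theta)$ has $S(d')\le S(d)$. Define $\phi(u)=\operatorname{sgn}(u)(|u|-1/m)^+$, and apply it to paths coordinatewise.

Suppose that the $i$th largest coordinate of $d'$ is positive, and let it lie in $(j/m,(j+1)/m]$. Its image under $\phi$ is at most $j/m$. Since $S(d')\le S(d)$, the $i$th largest coordinate of $d$ exceeds $j/m$. The same argument applies to negative coordinates. Thus $\phi(d')$ is obtained from a permutation of $d$ by moving coordinates toward zero, and it lies in $\U$.

Run a near-optimal policy for $\U$ on the inputs $\phi(d_t')$. Since $\|d'-\phi(d')\|_1\le T/m$, the Lipschitz condition gives $\VRO(\theta)\le V(\U)+LT/m$. Consequently,
\[
C(\pi^\star,d)\le V(\U)+LT^{2/3}+2\varepsilon .
\]
For $K=2m$, we have $\varepsilon=O(A\sqrt r\,T^{2/3}\log^{3/2}T)$.
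\end{proof}

\subsection{Proof for Section~\ref{sec:inv}}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
We first replace the constraint $u_t\ge0$ by an exact penalty. Put $n=\lceil\bar y/\underline d\rceil$. Allow any levels $x_t\in[0,\bar y]$, with $u_1=x_1-y_1$ and $u_t=x_t-x_{t-1}+d_{t-1}$, and charge
\[
cu_t^++hn\,u_t^-+H(x_t-d_t)
\]
in period $t$, where $u^-=(-u)^+$. This relaxed problem satisfies Assumption~\ref{ass} with the stated $r$ and $A$. Feasible inventory policies keep their costs in it.

Conversely, given a relaxed policy, use the feasible levels $\ell_1=\max\{x_1,y_1\}$ and $\ell_t=\max\{x_t,\ell_{t-1}-d_{t-1}\}$. The excess $e_t=\ell_t-x_t$ satisfies $e_t=(e_{t-1}-u_t)^+$, with $e_0=0$. The actual order is $(u_t-e_{t-1})^+\le u_t^+$.

During a run of periods with $e_t>0$, no order is placed. The level $\ell_t$ then stays positive while falling by at least $\underline d$ from each period to the next. Such a run has at most $n$ periods. Within it, $e_t$ is at most the sum of the $u_j^-$ over the run. Hence $\sum_te_t\le n\sum_tu_t^-$. Since $H(\ell_t-d_t)\le H(x_t-d_t)+he_t$, the feasible policy costs no more than the relaxed one on every path. The two problems therefore have the same $\VRO$ and the same $\tau^*$. Theorem~\ref{thm:main} gives $k\ge0$ with $\tau^*(k)+k^\top\theta\le\VRO(\theta)+\varepsilon$.

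It remains to solve the penalized game for this $k$. Its Bellman equation is
\[
W_t(y)=\min_{y^+\le x\le\bar y}G_t(x)-cy .
\]
Suppose that $W_{t+1}$ is convex and Lipschitz on $[-\bar d,\bar y]$. Then $G_t$ is a finite-valued supremum of convex functions with a common Lipschitz constant, so it is convex and Lipschitz on $[0,\bar y]$. It has a minimizer $B_t$, and its minimum over $[y^+,\bar y]$ is attained at $\max\{y,B_t\}$. The resulting $W_t$ is the function in \eqref{eq:inv}, and it is again convex and Lipschitz. By backward induction, the base-stock policy attains $\tau^*(k)=W_1(y_1)$. Its cost on $\U(\theta)$ is therefore at most $\tau^*(k)+k^\top\theta\le\VRO(\theta)+\varepsilon$.
\end{proof}

\end{document}
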